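# Homogeneous Marginal Problem in Dempster–Shafer Theory: Extendibility Is Undecidable with Three Focal Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let one symmetric two-dimensional knowledge representation on a finite frame be prescribed as the marginal for every pair out of $n$ attributes. We call it extendible if a global representation exists for every $n$. For rational input, extendibility is decidable for probability measures, database relations, natural conditional functions and possibility measures, each within its own calculus. We show that it is undecidable in Dempster–Shafer theory, even on a certain fixed frame and for inputs that are possibility measures with three focal elements. With at most two focal elements it is decidable. Moreover, the thresholds at which extendibility is lost along a segment with rational endpoints are exactly the right-computable numbers in $[0,1]$. Each of them is attained, on a suitable frame, by possibility measures with three focal elements.

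## 1 Introduction

The marginal problem asks whether given low-dimensional pieces of knowledge come from one global representation. Studený [13] compared its behaviour in five calculi:

- probability measures,
- database relations,
- natural conditional functions (NCFs),
- possibility measures,
- basic probability assignments (BPAs) of Dempster–Shafer theory.

He proved that in all five, pairwise compatibility guarantees global consistency exactly under the running intersection property. For possibility measures he also gave a direct test that needs no structural condition. His Example 2 shows that this test does not decide consistency within the larger calculus of BPAs, even when the input consists of possibility measures. Later work includes the possibilistic marginal problem with t-norms [15] and the role of acyclicity for relations over monoids [1].

Studený's example is *homogeneous*: the same distribution is prescribed on every pair of three attributes. It is natural to ask which distributions can be prescribed on every pair of arbitrarily many attributes. In probability theory the answer is de Finetti's theorem, and in possibility theory it follows quickly from Studený's test. Representation theorems of de Finetti type are known for belief functions satisfying axioms beyond symmetry [5], and for lower previsions under a stronger notion of exchangeability [3]. They do not describe the marginals considered here.

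We show that no effective description exists. For every number $\alpha\in[0,1]$ that can be computably approximated from above, we construct a frame and possibility distributions $\pi_t$, $0\le t\le1$, with three focal elements, such that
$$\pi_t\text{ is extendible within the calculus of BPAs}\iff t\le\alpha .$$
The distributions depend affinely on $t$, with rational coefficients, and $\alpha$ may be non-computable. Neither the class of thresholds nor the number of focal elements can be improved. For each fixed number of attributes the problem is a linear program, so the undecidability concerns the requirement of all $n$.

The closest negative result that we know for a marginal problem is due to Wang and Navascués [17]. For translation-invariant probabilities on the square lattice, they proved that exact energy minimization is undecidable and that the set of marginals need not be semialgebraic. There the lattice is given, whereas our attributes are interchangeable and a lattice has to be forced by three masses. Our proof passes through an extremal problem for edge-coloured graphs. Related work in that area includes the undecidability of inequalities between subgraph densities [7] and Turing universality in hypergraph Turán theory [9].

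We borrow several tools: the simulation of machines by local rules in a quadrant [2, 16], the Schur test for quadratic forms, and the weight shifting of Motzkin and Straus [10]. The idea of a machine that compares its input with upper approximations of a real number is used by Hochman and Meyerovitch [8] for entropies of subshifts.

Section 2 fixes the terminology. Section 3 treats the decidable cases. Section 4 contains the construction and the main result, Proposition 3.

## 2 Basic definitions

The attribute set is $N=\{1,\dots,n\}$, and all attributes have the same finite frame $X$. The projection of $\mathsf R\subset X^N$ to $S\subset N$ is denoted by $\mathsf R^S$. We recall the two calculi that matter most here and refer to [13] for the others.

**Definition 1 (BPA)**
A *BPA* is a probability distribution $\mathbf m$ on the nonempty subsets of $X^N$. Sets of positive mass are its *focal elements*. Its marginal on $S$ is $\mathbf m^S(A)=\sum\{\mathbf m(\mathsf R);\ \mathsf R^S=A\}$.

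**Definition 2 (possibility distribution)**
A *possibility distribution* is a function $\pi:X^N\to[0,1]$ with maximum 1. Marginals are obtained by maximizing over the other coordinates. The corresponding BPA $\mathbf m_\pi$ is the distribution of the set $\{\pi\ge\theta\}$, where $\theta$ is uniform on $(0,1]$.

The map $\pi\mapsto\mathbf m_\pi$ respects marginals. When a possibility distribution is considered within the calculus of BPAs, we mean $\mathbf m_\pi$.

**Definition 3 (extendibility)**
A representation on $X\times X$ is *symmetric* if exchanging the coordinates does not change it. A symmetric representation is *$n$-extendible* within a calculus if it is the marginal, on every pair $\{i,j\}\subset N$, of one representation on $X^N$ in that calculus. It is *extendible* if it is $n$-extendible for all $n\ge2$.

Symmetry makes the prescribed marginals pairwise compatible. For probabilities and BPAs, averaging over permutations makes the global representation exchangeable.

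**Definition 4 (consistent colouring)**
Let distinct nonempty relations $F_0,F_1,\ldots\subset X\times X$ be given. A *colouring* $c$ assigns one of their indices to each pair $i<j$ in $N$. A *solution* of $c$ is a tuple $y\in X^N$ with $(y_i,y_j)\in F_{c(i,j)}$ for all $i<j$. The colouring is *consistent* if, for all $i<j$, every element of $F_{c(i,j)}$ equals $(y_i,y_j)$ for some solution $y$.

Restrictions of consistent colourings to subsets of $N$ are consistent.

**Lemma 1** Let the focal elements of a symmetric BPA $\mathbf m$ be among $F_0,F_1,\dots$. Then $\mathbf m$ is $n$-extendible iff there is a random consistent colouring $c$ of $N$ with $\Pr[c(i,j)=\ell]=\mathbf m(F_\ell)$ for all $i<j$ and all $\ell$.

**Proof:** The projections of a focal element of a global BPA are focal elements of $\mathbf m$, so they form a consistent colouring. Conversely, give the probability of each colouring to the set of its solutions. □

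Thus $n$-extendibility is a finite linear program.

**Example 1** Let $X=\{0,1\}$, $\pi(01)=\pi(10)=1$ and $\pi(00)=\pi(11)=1-p$. The relation $\{01,10\}$ has mass $p$, and $X\times X$ has mass $1-p$. A colouring is consistent iff the pairs carrying the first relation form a matching. Hence $\pi$ is $n$-extendible within the calculus of BPAs iff $p\le\lfloor n/2\rfloor/\binom n2$. The case $n=3$, $p=\frac13$ is Example 2 of [13].

## 3 Decidable cases

We begin with the other four calculi. The possibilistic criterion is a simple consequence of the test in [13].

**Proposition 1** For rational symmetric input, extendibility is decidable within the calculi of possibility measures, database relations, NCFs and probability measures. Within the first of these, $\pi$ is extendible iff it is $(|X|+3)$-extendible, and this holds iff
$$\pi(a,b)\le\max_{z\in X}\min\{\pi(a,z),\pi(b,z),\pi(z,z)\}\qquad\text{for all }a,b\in X. \tag{1}$$

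**Proof:**

$\boxed{\text a}$ *Possibility measures.* In an extension to $|X|+3$ attributes, choose a tuple that starts with $a,b$ and has possibility $\pi(a,b)$. Some value $z$ occurs twice among its other coordinates, which gives (1). Conversely, under (1) the function $\min_{i<j}\pi(y_i,y_j)$ has the required marginals, as the tuples $(a,b,z,\dots,z)$ and their permutations show.

$\boxed{\text b}$ *Database relations and NCFs.* By [13, Section 3], these are globally consistent iff their possibilistic images are. Test (1) only compares values.

$\boxed{\text c}$ *Probability measures.* The two-dimensional marginal of an exchangeable distribution on $X^n$ is within $O(1/n)$ of a mixture of products $Q\otimes Q$ [4]. These mixtures form a compact set and are extendible, so they are exactly the extendible distributions. By Carathéodory's theorem, $|X|^2$ terms suffice in a mixture. Membership is therefore decidable by Tarski's theorem [14]. □

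For BPAs with two focal elements the question reduces to classical extremal graph theory. The density argument in step 3 below is known for hereditary graph classes [11].

**Proposition 2** Within the calculus of BPAs, extendibility is decidable for rational symmetric BPAs with at most two focal elements.

**Proof:**

$\boxed{1.}$ Consider colourings in which $N$ is split into a given number of intervals and the colour of $i<j$ is a given function of the intervals containing $i$ and $j$. We claim that they are all consistent if the one with all intervals of length $s=3|X|+5$ is.

Fix $i<j$ and prescribed values for them. These two attributes cut each interval into at most three runs. Shorten every run longer than $|X|+1$ to that length. The resulting colouring is consistent, so it has a solution with the prescribed values. In each shortened run some value $z$ occurs twice, so $(z,z)$ is allowed inside that interval. Reinsert the removed attributes next to an occurrence of $z$, all with value $z$. This proves the claim.

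Call a relation *stable* if the constant colouring by it is consistent for all $n$. Stability is decidable by the claim, which settles the case of one focal element.

$\boxed{2.}$ Suppose that there are two focal elements and they are transposes of each other. Both have mass $\frac12$, and colourings are tournaments. Large tournaments contain large transitive ones, so extendibility implies that both relations are stable. Conversely, if they are stable, mix the two constant colourings.

$\boxed{3.}$ Otherwise the focal elements $F,F'$ are symmetric. Regard the pairs carrying $F$ as edges. Consistent colourings then form a class $\mathcal G$ of graphs closed under isomorphism and induced subgraphs. The masses of $F$ that give an extendible BPA form a closed interval $I$. By Ramsey's theorem, $I$ is nonempty iff $F$ or $F'$ is stable. Assume that it is nonempty.

If $F$ is stable, then $\max I=1$. If not, the complete graph on $s$ vertices is not in $\mathcal G$, and $F'$ is stable. Let $r$ be the largest integer such that $\mathcal G$ contains all complete $r$-partite graphs. Then $1\le r<s$, and step 1 allows us to compute $r$. A uniformly random partition into $r$ classes shows that $1-1/r\in I$.

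By the Erdős–Stone theorem [6], large graphs of edge density at least a fixed $p>1-1/r$ contain complete $(r+1)$-partite subgraphs with arbitrarily large parts. In a member of $\mathcal G$, Ramsey's theorem gives large independent subsets of these parts. So $p\in I$ would contradict the choice of $r$, and $\max I=1-1/r$.

Exchanging $F$ and $F'$ computes $\min I$. □

## 4 Three focal elements

A real number is *right-computable* if it is the limit of a computable nonincreasing sequence of rationals. Throughout this section $\alpha\in[0,1]$ is such a number, and $(\alpha_k)$ is such a sequence for it.

The three colours will mean "adjacent", "distinct" and "possibly equal" for vertices sampled from a weighted graph. Consistency will force the graph to embed locally into certain model graphs, which bounds its adjacency form. The prescribed masses will force equality in this bound. Equality will in turn force the graph to contain a whole infinite computation.

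We first encode $\alpha$ by local rules. The *tag* of a point $(i,j)\in\{0,1,\dots\}^2$ records the residues of $i$ and $j$ modulo 3, whether $i=0$, and whether $j=0$.

**Definition 5 (diagram)**
Let $\Sigma$ be a finite alphabet whose letters each carry a tag and a digit from $\{0,\dots,15\}$, with all combinations occurring. A *diagram* $\omega$ assigns to each point a letter carrying the tag of that point. Its *value* is
$$\operatorname{val}\omega=\sum_{a\ge0}\operatorname{dig}\omega(3a,0)\cdot16^{-a-1}.$$
A *window* of $\omega$ is the array of letters on a set $\{i,i+1,i+2\}\times\{j,j+1\}$.

**Lemma 2** There are an alphabet $\Sigma$ and a set $\Omega$ of diagrams such that

(i) the values of the members of $\Omega$ are exactly the numbers in $[0,\alpha]$;

(ii) a diagram belongs to $\Omega$ whenever each of its windows occurs in some member of $\Omega$.

**Proof:** Take a deterministic Turing machine with a one-way infinite tape, which it never leaves. Each cell $i$ holds a read-only digit $z_i$ and an initially blank work symbol, and the head starts at cell 0. At stage $k$ the machine halts if $\sum_{a<k}z_{3a}16^{-a-1}>\alpha_k$. It runs forever iff the full sum is at most $\alpha$.

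Let $\Omega$ consist of the space-time diagrams of the infinite runs. The letter at $(i,j)$ records the tag, the content of cell $i$ at time $j$, and the state if the head is there. This gives (i).

For (ii), the tags ensure that a window at the bottom or left border can occur only at the same border. Hence row 0 is an initial configuration. Each letter of the next row is determined by the three letters below it, or by two at the left border, and the windows enforce this transition. No window contains a halting state. □

Number the letters $3,\dots,|\Sigma|+2$. Fix a multiple $K$ of 4 with $K\ge\max\{68,\,2|\Sigma|+5\}$, and put $L=K+2$.

**Definition 6 (model graph)**
For a diagram $\omega$, the graph $\Gamma_\omega$ and its vertex weights $w$ are defined as follows.

The points of the quadrant are *hubs*, joined as in the square grid. A hub $u=(i,j)$ with $i+j=3a+d$, $d\in\{0,1,2\}$, has *rank* $3-d$ and weight $w(u)=4^{-a-d}$. For adjacent hubs, $w(v)/w(u)$ is $4$ if $v$ has the higher rank and $\frac14$ otherwise. The sum $\beta(u)$ of these ratios over the hubs $v$ adjacent to $u$ takes the following values:

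| rank of $u$ | 3 | 2 | 1 |
|---|---|---|---|
| $\beta(u)$ | $\frac12,\ \frac34,\ 1$ | $\frac92,\ \frac{17}2$ | $12,\ 16$ |

Put $e(u)=15-\operatorname{dig}\omega(u)$ if $u=(3a,0)$ for some $a$, and $e(u)=0$ otherwise. Each hub $u$ is joined to its own *satellites*, of two kinds:

- $L\,e(u)$ leaves, each of weight $w(u)/L$;
- $K(L-\beta(u)-e(u))$ *rim* vertices, each of weight $w(u)/K$. They form two disjoint cycles, the shorter of which has length $\omega(u)$.

There are no other vertices or edges.

The choice of $K$ makes the number of rim vertices an integer larger than $2\omega(u)$. The satellites of a hub depend only on its letter, and the letter can be read from them. Checking hubs, leaves and rim vertices separately gives
$$\sum_{v\sim u}w(v)=L\,w(u)\qquad\text{for every vertex }u. \tag{2}$$
The degree of a hub exceeds $K(L-\beta(u))$ by $2e(u)$ plus the number of adjacent hubs, hence by at most $34\le K/2$. Therefore
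$$\beta(u)-\tfrac12\le L-\deg(u)/K\le\beta(u). \tag{3}$$
In particular, all degrees are less than $L^2$.

The total weight $Z=\sum_{\text{hubs}}(1+L-\beta(u))w(u)$ is finite and does not depend on $\omega$. The sum of squared weights is
$$\sum_{\text{hubs}}\Big(1+\frac{L-\beta(u)}K-\frac{2e(u)}{KL}\Big)w(u)^2=C+\frac{32}{KL}\operatorname{val}\omega ,$$
where $C$ does not depend on $\omega$ either. Here we used $w(3a,0)^2=16^{-a}$. Summing along antidiagonals gives arithmetico-geometric series, so $Z$ and $C$ are rational. Put
$$\varepsilon(t)=Z^{-2}\Big(C+\frac{32\,t}{KL}\Big),\qquad 0\le t\le1 .$$

By (2), two independent vertices drawn from the distribution $w/Z$ satisfy
$$\Pr[\text{equal}]=\varepsilon(\operatorname{val}\omega),\qquad \Pr[\text{adjacent}]=L\,\varepsilon(\operatorname{val}\omega). \tag{4}$$
Every $t\in[0,1]$ is the value of some diagram, and two vertices are neither equal nor adjacent with positive probability. Hence $0<\varepsilon(t)<1/(L+1)$.

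**Definition 7 (admissible graph)**
An *embedding* is an injective map that sends edges to edges. Let $B_r(u)$ be the subgraph induced by the vertices within distance $r$ of $u$. A finite or countable simple graph is *admissible* if each $B_8(u)$ has an embedding into some $\Gamma_\omega$ with $\omega\in\Omega$.

Subgraphs of admissible graphs are admissible. A subgraph may have lost the satellites that identify its hubs, so we need ratios that are defined from degrees alone.

In an admissible graph, call a vertex *small* if its degree is at most 3, and *big* otherwise. Put $\rho(u)=L-\deg(u)/K$. Give a big vertex rank 3 if $\rho(u)<4$, rank 2 if $4\le\rho(u)<11$, and rank 1 if $\rho(u)\ge11$. Rank is nondecreasing in the degree. By (3), it agrees with the rank of hubs in model graphs.

For a small vertex $u$, let $s(u)$ and $b(u)$ count its small and big neighbours. For adjacent vertices define
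$$\tau(u,v)=\begin{cases}4^{\operatorname{sgn}(\operatorname{rank}v-\operatorname{rank}u)}&\text{if both are big,}\\ 1&\text{if both are small,}\\ (L-s(u))/b(u)&\text{if $u$ is small and $v$ is big,}\\ b(v)/(L-s(v))&\text{if $u$ is big and $v$ is small.}\end{cases}$$
Then $\tau(u,v)\tau(v,u)=1$. In a model graph, $\tau(u,v)=w(v)/w(u)$.

**Lemma 3** Let $u$ be a vertex of an admissible graph, and let $h$ embed $B_3(u)$ into a model graph. Then $\sum_{v\sim u}\tau(u,v)\le L$. If equality holds, then

(i) if $u$ is small, it has a big neighbour;

(ii) if $u$ is big, $h$ preserves the degree of $u$ and of each small neighbour of $u$.

**Proof:** For small $u$, the sum is $L$ if $b(u)\ge1$ and at most 3 otherwise. Let $u$ be big. The map $h$ does not decrease the degree of any vertex within distance 2 of $u$. In particular, $h(u)$ is a hub of rank at least $\operatorname{rank}u$. Let $v$ be a neighbour of $u$.

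$\boxed{1.}$ Suppose that $h(v)$ is a satellite. Then $v$ is small. Its neighbours other than $u$ are mapped to rim vertices, so they are small too. Consequently
$$\tau(u,v)=\frac1{L+1-\deg v}\le\frac1{L+1-\deg h(v)}=\tau(h(u),h(v))\le\frac1K .$$

$\boxed{2.}$ Suppose that $h(v)$ is a hub. Then
$$\tau(u,v)\le4^{\operatorname{sgn}(\operatorname{rank}h(v)-\operatorname{rank}u)} .$$
For big $v$ this follows from $\operatorname{rank}v\le\operatorname{rank}h(v)$. For small $v$ it holds strictly, because $\tau(u,v)\le3/K<\frac14$.

$\boxed{3.}$ If $u$ and $h(u)$ have the same rank, then $\tau(u,v)\le\tau(h(u),h(v))$ for all neighbours $v$. The sum is at most $L$ by (2). Equality requires that every neighbour of $h(u)$ is an image of a neighbour of $u$, and that every small neighbour of $u$ is mapped to a satellite of the same degree. This gives (ii).

$\boxed{4.}$ Suppose that $\operatorname{rank}u<\operatorname{rank}h(u)$. The neighbours in step 1 contribute at most $\deg(u)/K=L-\rho(u)$. The hub $h(u)$ is adjacent to at most two hubs of each of the other two ranks, and to none of its own rank. So the neighbours in step 2 contribute at most

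- $2\cdot1+2\cdot\frac14<4\le\rho(u)$ if $u$ has rank 2,
- $2\cdot1+2\cdot4<11\le\rho(u)$ if $u$ has rank 1.

In both cases the sum is strictly less than $L$. □

For a summable vector $x$ on the vertices of an admissible graph, write $\|x\|^2=\sum_ux_u^2$ and
$$\Delta(x)=L\|x\|^2-2\sum_{\text{edges }\{u,v\}}x_ux_v .$$
Expanding the squares gives
$$\Delta(x)=\sum_u\Big(L-\sum_{v\sim u}\tau(u,v)\Big)x_u^2+\sum_{\text{edges }\{u,v\}}\frac{(x_v-\tau(u,v)x_u)^2}{\tau(u,v)}\ \ge\ 0. \tag{5}$$
All series converge absolutely, since degrees and ratios are bounded. The next lemma identifies the case of equality.

**Lemma 4** Let $G$ be a nonempty connected admissible graph, and let $x$ be a strictly positive summable vector with $\Delta(x)=0$. Then $G$ is isomorphic to some $\Gamma_\omega$ with $\omega\in\Omega$, and $x$ is proportional to $w$.

**Proof:** By (5), equality holds in Lemma 3 at every vertex, and $x_v=\tau(u,v)x_u$ on every edge.

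$\boxed{1.}$ *Local structure.* Let $h$ embed $B_8(u)$ into a model graph of a member of $\Omega$. Lemma 3(ii) applies to every big vertex within distance 5 of $u$. Together with Lemma 3(i), it shows that $h$ preserves the degree of every vertex of $B_4(u)$. So $h$ maps the neighbourhood of each such vertex bijectively onto the neighbourhood of its image. It follows that $h$ restricts to an isomorphism of $B_4(u)$ onto $B_4(h(u))$.

$\boxed{2.}$ *Letters and directions.* The neighbours of a big vertex $v$ induce a graph with exactly two cycles. Let the letter $\lambda(v)$ be the length of the shorter one. For $v$ within distance 3 of $u$, this is the letter of the hub $h(v)$.

The hubs adjacent to a given hub are distinguished by the residues in their tags. Hence each big vertex $u$ has a unique big neighbour $Hu$ whose residues are greater by $(1,0)$, and a unique big neighbour $Vu$ whose residues are greater by $(0,1)$. The following facts involve only big vertices within distance 3 of $u$, so they transfer from the model graph:

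- $HVu=VHu$;
- there is a big neighbour $H^{-1}u$ in the direction opposite to $H$ iff the tag of $u$ says $i\ne0$, and $H^{-1}Hu=u$; the same holds for $V$ and $j$;
- $u$ has no further big neighbours;
- the tags of $Hu$ and $Vu$ follow from the tag of $u$ as they do in the quadrant;
- the letters of $H^pV^qu$, $0\le p\le2$, $0\le q\le1$, form a window of a member of $\Omega$.

$\boxed{3.}$ *An origin.* There is a big vertex by Lemma 3(i). Starting from it, apply $H^{-1}$ or $V^{-1}$ as long as possible. Three consecutive steps run once through the three ranks, and so multiply $x$ by $4\cdot4\cdot\frac14=4$. Since $x$ is bounded, the process stops at a vertex $o$. Its tag is that of $(0,0)$.

$\boxed{4.}$ *Global structure.* Put $g(i,j)=H^iV^jo$ and $\omega=\lambda\circ g$. By step 2, $\omega$ is a diagram, and by Lemma 2(ii) it belongs to $\Omega$.

The map $H^{-1}$ can be applied to $g(i,j)$ exactly $i$ times in succession, and $V^{-1}$ exactly $j$ times. Hence $g$ is injective. The big neighbours of $g(i,j)$ are the images of the grid neighbours of $(i,j)$. By step 1, its small neighbours form the satellites prescribed by its letter and have no other edges. Connectedness now gives $G\cong\Gamma_\omega$. Since $\tau$ is determined by the graph, $x/w$ is constant. □

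**Lemma 5** Let $x^k$ be probability vectors on finite admissible graphs $G_k$, with $\Delta(x^k)\to0$. Then $\limsup_k\|x^k\|^2\le\varepsilon(\alpha)$.

**Proof:** Pass to a subsequence along which $\|x^k\|^2$ tends to the upper limit. Number the vertices of each $G_k$ by $1,2,\dots$ in order of nonincreasing weight, adding isolated vertices of weight zero. Along a further subsequence, each coordinate $x_v^k$ converges to some $x_v$, and the adjacency of each pair is eventually constant.

The limit graph $G$ has degrees less than $L^2$. Each of its balls is therefore finite and is eventually a subgraph of the corresponding ball of $G_k$. So $G$ is admissible.

We have $x^k_v\le1/v$. The vertices $v>M$ thus contribute at most $1/M$ to $\|x^k\|^2$. The edges meeting them contribute at most $L^2/M$ to $\sum x^k_ux^k_v$. The same bounds hold for $x$. It follows that $\|x^k\|^2\to\|x\|^2$ and $\Delta(x)=0$. Also $\sum_vx_v\le1$.

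Delete the vertices of weight zero. By (5), $\Delta$ vanishes on each remaining component. By Lemma 4, (4) and Lemma 2(i), a component of total weight $\mu$ contributes at most $\mu^2\varepsilon(\alpha)$ to $\|x\|^2$. Finally, $\sum\mu^2\le1$. □

It remains to express admissibility by three nested relations on one finite frame.

**Lemma 6** There are a finite frame $X$ and symmetric relations $\emptyset\ne F_0\subsetneq F_1\subsetneq F_2\subset X\times X$ with the following properties.

(i) Let $\omega\in\Omega$, and let $\varphi$ map $N$ to the vertices of $\Gamma_\omega$. Colour $\{i,j\}$ by 0 if $\varphi(i),\varphi(j)$ are adjacent, by 2 if they are equal, and by 1 otherwise. This colouring is consistent.

(ii) Let $c$ be a consistent colouring of $\{1,\dots,n+1\}$, $n\ge2$, and let $U\subset\{1,\dots,n\}$ contain no pair of colour 2. Then the pairs of colour 0 form an admissible graph on $U$.

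**Proof:** Degrees in model graphs are bounded. So, up to isomorphism, only finitely many rooted balls $(B,o)$ of radius 8 occur in the graphs $\Gamma_\omega$, $\omega\in\Omega$. For each of them form $B^+$ by adding a vertex $\infty$ with a loop, joined to all vertices at distance 8 from $o$. Let $T$ be the disjoint union of the vertex sets of these graphs $B^+$. Two elements of $T$ are related

- in $F_2$ if they lie in the same $B^+$;
- in $F_1$ if, moreover, they are distinct or both equal to $\infty$;
- in $F_0$ if they are adjacent in the same $B^+$.

Put $X=T\cup\{\mathsf p,\mathsf q,\mathsf p^*,\mathsf q^*\}$, and extend each $F_\ell$ symmetrically by these rules:

- $\mathsf p^*$ is related to every value except $\mathsf q$, and $\mathsf q^*$ to every value except $\mathsf p$;
- $\mathsf p$ is related to $\mathsf q$, and neither is related to itself;
- $\mathsf q$ is related to all of $T$;
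- $\mathsf p$ is related in $F_\ell$ to a vertex of $B^+$ iff the root of $B$ is.

The three relations are strictly nested.

(i) Let a related pair of values be prescribed at $i,j$. If neither value is $\mathsf q$, give all other attributes the value $\mathsf p^*$. If neither is $\mathsf p$, give them $\mathsf q^*$.

By symmetry, only the case $y_i=\mathsf p$, $y_j=\mathsf q$ remains. Take $B=B_8(\varphi(i))$. For $k\ne i,j$, let $y_k=\varphi(k)$ if this vertex lies in $B$, and $y_k=\infty$ otherwise. Collapsing the complement of $B$ to $\infty$ preserves edges and identifies no other vertices. Since $\mathsf p$ behaves as the root, $y$ is a solution.

(ii) Fix $i\in U$, and take a solution with $y_i=\mathsf p$ and $y_{n+1}=\mathsf q$. The rules force all other values into $T$, and then into a single $B^+$. Put $h(i)=o$, and $h(k)=y_k$ for $k\in U\setminus\{i\}$. This map preserves edges. As $U$ has no pair of colour 2, it identifies vertices only at $\infty$. The vertex $\infty$ is at distance more than 8 from $o$. Hence $h$ embeds $B_8(i)$ into $B$. □

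For $t\in[0,1]$, define the symmetric possibility distribution
$$\pi_t=\begin{cases}1&\text{on }F_0,\\ 1-L\varepsilon(t)&\text{on }F_1\setminus F_0,\\ \varepsilon(t)&\text{on }F_2\setminus F_1,\\ 0&\text{elsewhere.}\end{cases}$$
Its focal elements are $F_0,F_1,F_2$, with masses $L\varepsilon(t)$, $1-(L+1)\varepsilon(t)$ and $\varepsilon(t)$. These masses are affine in $t$, with rational coefficients. We can now prove the main result.

**Proposition 3** For a number $\alpha\in[0,1]$, the following conditions are equivalent.

(a) $\alpha$ is right-computable.

(b) There are a finite frame $X$ and rational symmetric BPAs $\mathbf m_0,\mathbf m_1$ on $X\times X$ such that, for $t\in[0,1]$, the BPA $(1-t)\mathbf m_0+t\mathbf m_1$ is extendible iff $t\le\alpha$.

(c) Condition (b) holds with BPAs $\mathbf m_0,\mathbf m_1$ that have the same three focal elements, these being nested.

**Proof:** Clearly (c) implies (b). Under (b), the largest $t$ for which the mixture is $n$-extendible is the value of a rational linear program, by Lemma 1. These values are nonincreasing in $n$ and converge to $\alpha$, which gives (a).

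Assume (a). We show that $\pi_t$ is extendible within the calculus of BPAs iff $t\le\alpha$, which gives (c). Write $\varepsilon=\varepsilon(t)$.

$\boxed{1.}$ Let $t\le\alpha$, and choose $\omega\in\Omega$ of value $t$. Draw $\varphi(1),\dots,\varphi(n)$ independently from $w/Z$. The colouring in Lemma 6(i) is consistent, and by (4) its colours have the required probabilities. Lemma 1 gives $n$-extendibility for every $n$.

$\boxed{2.}$ Let $\pi_t$ be extendible. Fix $0<\delta<\varepsilon$ and $n\ge L/\delta^2$. To a colouring of $\{1,\dots,n+1\}$ assign the symmetric $n\times n$ matrix
$$W_{ij}=\begin{cases}1&\text{if }c(i,j)=0,\\ 0&\text{if }c(i,j)=1,\\ -(L-\delta)&\text{if }c(i,j)=2\text{ or }i=j.\end{cases}$$
For the random colouring of Lemma 1, each off-diagonal entry has expectation $L\varepsilon-(L-\delta)\varepsilon=\delta\varepsilon$. Fix a consistent colouring whose off-diagonal entries have mean at least $\delta\varepsilon$. At the uniform probability vector, the form $x^{\mathsf T}Wx$ is then at least
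$$\Big(1-\frac1n\Big)\delta\varepsilon-\frac{L-\delta}n\ \ge\ \delta\varepsilon-\frac Ln\ \ge\ \delta(\varepsilon-\delta).$$

$\boxed{3.}$ Among the probability vectors maximizing this form, choose $x$ with the smallest support $U$. Suppose that a pair $i,j\in U$ has colour 2. Then $W_{ii}=W_{ij}=W_{jj}$, so the form is affine under transfers of weight between $i$ and $j$. One of the two weights could be made zero without loss, contrary to the choice of $x$.

By Lemma 6(ii), the graph of colour 0 on $U$ is therefore admissible. On this graph
$$\delta\|x\|^2-\Delta(x)=x^{\mathsf T}Wx\ge\delta(\varepsilon-\delta).$$
Since $\Delta(x)\ge0$ and $\|x\|^2\le1$, we obtain
$$\|x\|^2\ge\varepsilon-\delta,\qquad 0\le\Delta(x)\le\delta .$$
Letting $\delta\to0$ and applying Lemma 5 gives $\varepsilon(t)\le\varepsilon(\alpha)$. Hence $t\le\alpha$. □

**Consequence 1** There are a finite frame and three nested symmetric relations on it with the following property. Given a rational possibility distribution with these focal elements, it is undecidable whether it is extendible within the calculus of BPAs. Moreover, no computable function of the input bounds the least $n$ at which a non-extendible input fails to be $n$-extendible.

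**Proof:** Following Specker [12], take $\alpha=1-\sum_{k\in A}4^{-k}$, where $A\subset\{1,2,\dots\}$ is recursively enumerable but not recursive. This number is right-computable but not computable. An algorithm deciding the extendibility of $\pi_t$ for rational $t$ would compute $\alpha$ by bisection. A computable bound on $n$ would provide such an algorithm, by Lemma 1. □

**Remark** No $\pi_t$ is extendible within the possibilistic calculus. Otherwise the tuples of possibility 1 would make $F_0$ stable, and by Lemma 6(ii) all finite complete graphs would be admissible. Thus every $\pi_t$ with $t\le\alpha$ separates the two notions of consistency, as Studený's example does, for all sufficiently large $n$.

## 5 Conclusion

The five calculi of [13] have the same solvable collections of attribute sets, but they differ sharply on homogeneous collections of unbounded size. In four of them extendibility has a finite test. In Dempster–Shafer theory there is such a test for two focal elements and none for three, even for possibility measures on a certain fixed frame. On that frame, in particular, the extendible BPAs cannot be described by finitely many polynomial inequalities with rational coefficients, as the extendible probability distributions can.

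The frames constructed here are large. We have not determined the smallest frame on which the problem is undecidable, nor whether binary frames suffice when marginals of a fixed higher dimension are prescribed.
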